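# A counting proof of strong polynomiality for the reverse maximum flow problem under the weighted Chebyshev distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a network with $m$ arcs and a target flow value, the reverse maximum flow problem asks for a least costly increase of the capacities, within given bounds, that makes the target attainable. For the weighted Chebyshev distance, Tayyebi, Mohammadi and Kazemi combined a binary search with the discrete Newton method and deduced strong polynomiality from a theorem of Radzik. We give a short direct proof of their result. In exact arithmetic, the differences of consecutive cuts found by the Newton method have distinct subset sums, so the pigeonhole principle allows at most $2m\log_2(2m)+3$ iterations. No estimate of the rate of convergence is needed. The same bound holds for the unmodified Newton method on any linear fractional problem over a subset of $\{0,1\}^m$ with positive denominators, started from a lower bound on the maximum ratio.

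**Mathematics Subject Classification.** 90C35, 90C32, 05C21.

**Keywords and phrases:** Maximum flow problem, reverse problem, Chebyshev distance, Newton method, distinct subset sums.

## 1. Introduction

In inverse optimization, the data of a problem become the decision variables, and one pays for moving them away from their given values. Two kinds of requirement are common (see [7] for a survey):

- in an *inverse* problem, a specified feasible solution has to become optimal;
- in a *reverse* problem, the optimal value has to reach a specified level.

Under the weighted Chebyshev distance, the price of replacing a vector $\mathbf u$ by $\hat{\mathbf u}$ is $\max_e w_e|\hat u_e-u_e|$.

For maximum flows, Deaconu [2] solved the inverse problem under the Chebyshev distance. Tayyebi, Mohammadi and Kazemi [12] treated the reverse problem, and their main theorem ([12], Theorem 4.9) states that a two-phase algorithm solves it in strongly polynomial time. They reduce the second phase to a maximum ratio cut problem by linear programming duality. The bound on the number of iterations, which is the substantial part of the theorem, is quoted from Radzik [10]. Megiddo's parametric search [8] is another route to such ratio problems, but it leads to a different algorithm.

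The iteration in question is the discrete Newton method, also called Dinkelbach's method [3]. Radzik [9–11] proved that it takes a strongly polynomial number of iterations on linear fractional combinatorial (LFC) problems with $m$ binary variables. Wang, Yang and Zhang [13] lowered the bound to $O(m^2\log m)$. Dadush, Koh, Natura and Végh [1] obtained $O(m\log m)$, with a simpler analysis, for a variant of the method with an extra look-ahead step.

The general analyses in [1, 11] have two parts. First, a potential is shown to decrease geometrically: the product of the function value and the slope in [11], and a Bregman divergence in [1]. Then a lemma of Goemans (see [11]) limits the length of a geometrically decreasing sequence of signed sums of given numbers. For maximum mean-weight cuts, Radzik [9, 10] combined geometric decrease with arguments specific to flows and obtained $O(m)$ iterations.

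### 1.1. Our contribution

We prove the main theorem of [12] using only the max-flow min-cut theorem and a strongly polynomial maximum flow algorithm. The whole iteration bound is contained in Lemma 4.4, whose proof is one telescoping sum followed by the pigeonhole principle. It needs no potential function, no geometric decrease, no form of Goemans' lemma and no analysis of residual networks. The dual linear program of [12] is not needed either.

The resulting bound is $O(m\log m)$. For cuts it is weaker than Radzik's specialized bound by a logarithmic factor. For general LFC problems it improves the bound of [13], the best that we know of for the unmodified method, and matches the bound of [1] without look-ahead.

The algorithm and the reduction in Section 3 are due to [12]. Bounding the size of a family with distinct subset sums by counting the possible sums is a classical argument (see Erdős [5]). Our contribution is the observation that the differences of consecutive Newton solutions form such a family.

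Section 2 recalls the two facts on flows that we use. Section 3 states the problem and reduces it to a search for one parameter. Section 4 gives the algorithm and proves the theorem. Section 5 treats general LFC problems, and Section 6 concludes.

## 2. Preliminaries

Let $G=(V,A)$ be a directed graph with $n$ nodes, $m\ge1$ arcs, a source $s$ and a sink $t\neq s$. By a *cut* we mean the set of arcs leaving a node set that contains $s$ but not $t$. For $\mathbf c\in\mathbb R^A$ and $C\subseteq A$, put $\mathbf c(C)=\sum_{e\in C}c_e$. For $\mathbf c\ge\mathbf 0$, let $\operatorname{val}(\mathbf c)$ be the maximum value of a flow from $s$ to $t$ under the capacities $\mathbf c$.

**Theorem 2.1** (Ford and Fulkerson [6]). *For every $\mathbf c\ge\mathbf 0$, $\operatorname{val}(\mathbf c)$ is the minimum of $\mathbf c(C)$ over all cuts $C$.*

**Theorem 2.2** (Edmonds and Karp [4]). *A maximum flow and a minimum cut can be found with $O(nm^2)$ additions, subtractions and comparisons.*

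An algorithm is *strongly polynomial* if its number of arithmetic operations and comparisons is polynomial in $n$ and $m$, and the numbers it computes have encoding length polynomial in that of the input.

## 3. Problem statement

The input consists of $G$, a target $v^0$ and, for each arc $e$, a capacity $u_e$, a bound $p_e$ on its increase and a weight $w_e$. As in [12], all these numbers are nonnegative integers. The problem, numbered (4.1) in [12], is

$$
\min\ \max_{e\in A}w_e(\hat u_e-u_e)\qquad\text{s.t.}\qquad \operatorname{val}(\hat{\mathbf u})\ge v^0,\quad \mathbf u\le\hat{\mathbf u}\le\mathbf u+\mathbf p. \tag{3.1}
$$

For $z\ge0$, let $\mathbf c(z)$ be the largest capacity vector available at price $z$, that is,

$$
c_e(z)=\begin{cases}u_e+\min\{z/w_e,\ p_e\} & w_e>0,\\ u_e+p_e & w_e=0,\end{cases}
$$

and let $F(z)=\operatorname{val}(\mathbf c(z))$. By Theorem 2.1, $F$ is a minimum of finitely many continuous nondecreasing functions, so it is continuous and nondecreasing. Put $z_0=0$, and let $z_1\le\dots\le z_m$ be the products $w_ep_e$ in sorted order.

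**Lemma 3.1.** *The problem (3.1) is feasible if and only if $F(z_m)\ge v^0$. In that case its optimal value is*

$$z^*=\min\{z\ge0: F(z)\ge v^0\},$$

*and $\mathbf c(z^*)$ is an optimal solution.*

*Proof.* The first claim holds because $\mathbf c(z_m)=\mathbf u+\mathbf p$ and $\operatorname{val}$ is monotone. A vector $\hat{\mathbf u}$ between $\mathbf u$ and $\mathbf u+\mathbf p$ has objective value at most $z$ exactly when $\hat{\mathbf u}\le\mathbf c(z)$. Hence some feasible solution has objective value at most $z$ exactly when $\mathbf c(z)$ is feasible, that is, when $F(z)\ge v^0$. The least such $z$ exists by continuity. □

## 4. Reverse problem under the weighted Chebyshev distance

The first phase of the algorithm locates $z^*$ in an interval on which all capacities are affine in $z$. The second phase repeatedly takes a minimum cut and raises $z$ until that cut has capacity $v^0$.

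> **Algorithm 4.1** ([12], Algorithm 4.7).
>
> **Phase I.**
>
> 1. Compute $z_0,\dots,z_m$. If $F(z_m)<v^0$, report infeasibility and stop. If $F(0)\ge v^0$, return $\mathbf c(0)$.
> 2. Set $L=0$ and $U=m$. While $U-L>1$, let $k=\lfloor (L+U)/2\rfloor$, and set $L=k$ if $F(z_k)<v^0$ and $U=k$ otherwise.
>
> **Phase II.**
>
> 3. For each arc $e$, set $(a_e,b_e)=(u_e,\,1/w_e)$ if $w_ep_e\ge z_U$, and $(a_e,b_e)=(u_e+p_e,\,0)$ otherwise. Set $\lambda_0=z_L$.
> 4. For $k=0,1,2,\dots$, find a minimum cut $C_k$ under the capacities $\mathbf a+\lambda_k\mathbf b$. If its capacity is $v^0$, return $\mathbf a+\lambda_k\mathbf b$. Otherwise set
> $$\lambda_{k+1}=\frac{v^0-\mathbf a(C_k)}{\mathbf b(C_k)}.$$

Two details differ from the pseudocode in [12].

- The test in Step 4 is exact, as in the mathematical description in [12], whereas the pseudocode has a tolerance of $10^{-10}$. A tolerance can only stop the same sequence of iterates earlier, so our iteration bound covers it too. Exact optimality requires the exact test.
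- Step 1 tests $\mathbf c(0)$ rather than $\mathbf u$. Under the standing assumption of [12] that the optimal value is positive, neither test succeeds. Our version lets us drop that assumption even when some weights vanish.

**Lemma 4.2.** *If Phase II is reached, then $z_L<z^*\le z_U$, $F(z^*)=v^0$, and $\mathbf c(z)=\mathbf a+z\mathbf b$ for all $z\in[z_L,z_U]$.*

*Proof.* Step 2 maintains $F(z_L)<v^0\le F(z_U)$. This gives $z_L<z^*\le z_U$ and, by continuity, $F(z^*)=v^0$. Let $z\in[z_L,z_U]$. If $w_ep_e\ge z_U$, then $w_e>0$ and $c_e(z)=u_e+z/w_e$. Otherwise $w_ep_e\le z_L$, because $U=L+1$, and so $c_e(z)=u_e+p_e$. □

To the cut $C_k$ we attach the affine function

$$
\ell_k(z)=\sum_{e\in C_k}(a_e+zb_e)-v^0. \tag{4.1}
$$

**Lemma 4.3.** *Every iterate $\lambda_k$ lies in $[z_L,z^*]$, and iteration $k$ stops if and only if $\lambda_k=z^*$. If it does not stop, then $\lambda_{k+1}$ is well defined, $\lambda_k<\lambda_{k+1}$, and $\ell_k(\lambda_k)<0=\ell_k(\lambda_{k+1})$.*

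*Proof.* Suppose that $\lambda_k\in[z_L,z^*]$, as is true for $k=0$. By Theorem 2.1 and Lemma 4.2, $\ell_k(\lambda_k)=F(\lambda_k)-v^0$. This is zero if $\lambda_k=z^*$ and negative otherwise. In the second case, since $\ell_k(z^*)\ge F(z^*)-v^0=0$, the slope $\mathbf b(C_k)$ of $\ell_k$ is positive and its root $\lambda_{k+1}$ lies in $(\lambda_k,z^*]$. □

It remains to count the iterations. The following lemma does so without reference to networks.

**Lemma 4.4.** *Let $A$ be a set of $m\ge1$ elements, let $f_e:\mathbb R\to\mathbb R$ be an affine function for each $e\in A$, and let $\gamma\in\mathbb R$. For subsets $C_0,\dots,C_q$ of $A$, put $\ell_k=\sum_{e\in C_k}f_e-\gamma$. Suppose that real numbers $\lambda_0<\dots<\lambda_{q+1}$ satisfy*

*(a) $\ell_k(\lambda_k)<0=\ell_k(\lambda_{k+1})$ for $0\le k\le q$;*

*(b) $\ell_{k-1}(\lambda_{k-1})\le\ell_k(\lambda_{k-1})$ for $1\le k\le q$.*

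*Then $2^q\le(q+1)^m$, and hence $q\le 2m\log_2(2m)+1$.*

*Proof.* For $1\le j\le q$, put $g_j=\ell_{j-1}-\ell_j$. By (b) and (a), $g_j(\lambda_{j-1})\le0<g_j(\lambda_j)$. Thus the affine function $g_j$ is increasing, and

$$
g_j(\lambda_k)\le0\qquad\text{whenever } k<j. \tag{4.2}
$$

Likewise, (a) shows that $\ell_q$ is increasing with root $\lambda_{q+1}$, so $\ell_q(\lambda_k)<0$ for all $k\le q$.

We claim that the $2^q$ functions $g_I=\sum_{j\in I}g_j$, for $I\subseteq\{1,\dots,q\}$, are distinct. Given $I\ne J$, let $k$ be the least index that belongs to exactly one of them, say to $I$. Then $g_I-g_J=g_k+\sum_{j>k}\varepsilon_jg_j$ with $\varepsilon_j\in\{-1,0,1\}$. By (4.2) and (a),

$$
g_I(\lambda_k)-g_J(\lambda_k)\ \ge\ \sum_{j=k}^q g_j(\lambda_k)\ =\ \ell_{k-1}(\lambda_k)-\ell_q(\lambda_k)\ =\ -\ell_q(\lambda_k)\ >\ 0.
$$

This proves the claim.

On the other hand, $g_I=\sum_{e\in A}y_ef_e$, where $\mathbf y=\sum_{j\in I}(\chi_{j-1}-\chi_j)$ and $\chi_j\in\{0,1\}^A$ is the incidence vector of $C_j$. For each $e$, the coordinate $y_e$ is a subset sum of $q$ fixed numbers from $\{-1,0,1\}$, so it takes at most $q+1$ values as $I$ varies. Therefore $2^q\le(q+1)^m$.

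Finally, since $\log_2x\le x$ for $x>0$,

$$
q\le m\log_2(2m)+m\log_2\frac{q+1}{2m}\le m\log_2(2m)+\frac{q+1}{2},
$$

which gives the stated bound on $q$. □

**Theorem 4.5.** *Algorithm 4.1 solves the problem (3.1) in strongly polynomial time. It performs at most $\lceil\log_2m\rceil+2$ maximum flow computations in Phase I and at most $2m\log_2(2m)+3$ in Phase II, for any choice of the minimum cuts.*

*Proof.* By Lemmas 3.1, 4.2 and 4.3, any answer that the algorithm gives is correct. The count for Phase I is that of a binary search, plus the two tests of Step 1.

Suppose that none of the iterations $0,\dots,q$ of Phase II stops. Apply Lemma 4.4 to the functions (4.1), with $f_e(z)=a_e+zb_e$ and $\gamma=v^0$. Lemma 4.3 shows that the iterates increase and that (a) holds. Condition (b) holds because $C_{k-1}$ is a minimum cut at $\lambda_{k-1}$. So at most $2m\log_2(2m)+2$ iterations fail to stop, which gives the count for Phase II.

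Apart from one sort, each maximum flow computation is accompanied by $O(m)$ further operations. By Theorem 2.2, the total number of operations is polynomial in $n$ and $m$.

Each parameter value used is either some $z_k$ or a quotient $(v^0-\mathbf a(C))/\mathbf b(C)$ formed directly from the input. Hence the capacities in each maximum flow computation are rationals of polynomial encoding length, with a common denominator of polynomial length. The algorithm of Theorem 2.2 keeps each arc flow between zero and its capacity and never leaves this denominator. Thus all numbers have polynomial encoding length. □

## 5. Linear fractional combinatorial problems

Lemma 4.4 places no restriction on the sets $C_k$, so it applies beyond cuts. Let $X\subseteq\{0,1\}^m$ be nonempty, and let $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb R^m$ satisfy $\boldsymbol\beta^\top\mathbf x>0$ for all $\mathbf x\in X$. Put

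$$
\lambda^*=\max_{\mathbf x\in X}\frac{\boldsymbol\alpha^\top\mathbf x}{\boldsymbol\beta^\top\mathbf x}.
$$

The Newton method starts from some $\lambda_0\le\lambda^*$, for example the ratio of any point of $X$. Iteration $k$ finds $\mathbf x_k\in X$ minimizing $(\lambda_k\boldsymbol\beta-\boldsymbol\alpha)^\top\mathbf x$. It stops if the minimum is zero, and otherwise sets $\lambda_{k+1}=\boldsymbol\alpha^\top\mathbf x_k/\boldsymbol\beta^\top\mathbf x_k$.

**Corollary 5.1.** *Under these assumptions, the Newton method stops at $\lambda^*$ within $2m\log_2(2m)+3$ iterations.*

*Proof.* If $\lambda_k\le\lambda^*$, the minimum in iteration $k$ is zero when $\lambda_k=\lambda^*$ and negative otherwise. In the second case, $\lambda_k<\lambda_{k+1}\le\lambda^*$. The iterations that do not stop therefore satisfy the hypotheses of Lemma 4.4, with $f_e(z)=z\beta_e-\alpha_e$, $\gamma=0$ and $C_k$ the support of $\mathbf x_k$. □

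## 6. Conclusion

The strong polynomiality of the algorithm of Tayyebi, Mohammadi and Kazemi follows from one property of the Newton method: at the point $\lambda_k$, the $k$th difference of consecutive cut functions outweighs all later differences together. This makes their subset sums distinct, and counting gives $O(m\log m)$ iterations. It would be interesting to know whether a similar count that uses the structure of cuts recovers Radzik's linear bound.
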